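\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\TT}{\mathbb T}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Anisotropic Functional Deconvolution under an Arbitrary Design Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression and functional deconvolution in any dimension when the design density $h$ has no product structure and may vanish on an arbitrary set. We construct a wavelet estimator that satisfies an oracle inequality for every $h$, with constants independent of $h$. The price of a coefficient in this inequality is set by a fixed quantile of $h$ on the support of the wavelet, so a fixed fraction of each support may contain no data. We also prove a lower bound for every $h$. Over Besov balls of mixed smoothness, the bounds agree for all Muckenhoupt densities and all densities definable in an o-minimal structure, which allows zeros of any order, poles and holes. For such designs we obtain the minimax risk up to constants when $p,q\ge2$, and attain it adaptively within one logarithmic factor for all $p,q$. Long-memory errors are covered in the continuous deconvolution model. When $h$ vanishes on an analytic curve, the rates are explicit and depend on the orders of contact between the curve and the coordinate directions. The main tool is a nearly orthonormal system of trimmed wavelets, each of which avoids the poorly sampled part of its own rectangle.

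\medskip
{\bf AMS Subject Classification: 62G08, 62G20, 62C20, 42C40}
\end{abstract}

\section{Introduction.}

Let $\TT=\mathbb R/\mathbb Z$ and $d\ge2$, and write points of $\TT^d$ as $(t,x)$, with $t\in\TT$ and $x\in\TT^{d-1}$. We wish to recover $f\in L^2(\TT^d)$ from the sample
\begin{equation}\label{model1}
Y_i=Gf(t_i,x_i)+\sigma\varepsilon_i,\quad i=1,\dots,n,\qquad Gf(t,x)=\int_0^1 f(s,x)g(t-s,x)\,ds .
\end{equation}
The kernel $g$ is known, and $G$ may be the identity. The points $(t_i,x_i)$ are i.i.d.\ with a known density $h:\TT^d\to[0,\infty)$. The errors are i.i.d., independent of the design, with mean zero and variance one.

To allow for long memory within the profiles $x$, we also consider a continuous model. Put $H(t,x)=\int_0^th(s,x)\,ds$. For every function $\phi$ such that $\phi$ and $\phi h$ are bounded, one observes
\begin{equation}\label{model2}
Y(\phi)=\int\phi\,(Gf)\,h+\sigma n^{-1/2}W(\phi).
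\end{equation}
Here $W$ is a centered Gaussian process, linear in $\phi$, with long-memory parameter $0<\alpha\le1$. This means that $\Var W(\phi)=\int\phi^2h$ if $\alpha=1$, and otherwise
\begin{equation}\label{cov}
\Var W(\phi)=\frac{(1-\alpha)(2-\alpha)}2\iiint\frac{(\phi h)(t,x)\,(\phi h)(s,x)}{|H(t,x)-H(s,x)|^{\alpha}}\,dt\,ds\,dx .
\end{equation}
In the manner of Wang (1996), this is the continuous counterpart of the following experiment, with $n=MN^\alpha$. There are $M$ equispaced profiles $x_l$, each is sampled at the points $t_{il}$ with $H(t_{il},x_l)=i/N$, and the profiles carry independent fractional Gaussian noises. In model \eqref{model1} we set $\alpha=1$. Throughout, $n\ge9$.

Functional deconvolution was introduced by Pensky and Sapatinas (2009). Benhaddou, Pensky and Picard (2013) showed that, for a regular design and functions of mixed smoothness, thresholding in a tensor product wavelet basis gives rates whose exponent is free of the dimension. Benhaddou and Liu (2019) added long memory. The starting point of this paper is Benhaddou (2019), which treats an irregular design with $d=2$ and $h(t,x)=h_1(t)h_2(x)$, where each factor has one zero of order less than one. There, as in Chesneau (2007), the observations are weighted by $1/h$, so $1/h$ has to be integrable.

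More is known in one dimension. Kerkyacharian and Picard (2004) used warped wavelets, and Ga\"\i ffas (2005) found the pointwise rates at a zero of $h$. Antoniadis, Pensky and Sapatinas (2014) and Pensky (2013) obtained global rates for finitely many zeros of any order. They use thresholding away from the zeros and a separate linear estimator near them, and the first of these papers leaves the multivariate case for future work. General designs have since been treated for Lipschitz and H\"older classes by local arguments (Schmidt-Hieber and Zamolodtchikov (2024), Zamolodtchikov (2026)). For ellipsoids, Pathak, Wainwright and Xiao (2024) express the minimax risk under any random design, up to constants, through a variational problem over covariance operators. That problem still has to be solved for a given design, and the estimator depends on the ellipsoid.

Mixed smoothness makes the problem different. Its wavelets live on rectangles of all shapes, so there is no local bandwidth to select. A zero set such as the diagonal $t=x$ is crossed by every wavelet that is coarse in one direction, however fine it is in the other. Hence the part of $f$ affected by the zeros cannot be set aside and estimated separately.

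The objective of this paper is to find how the risk depends on a general design density. We obtain three main results.
\begin{enumerate}
\item For every $h$, one estimator achieves the ideal thresholding risk of Donoho and Johnstone (1994), with noise levels given by a fixed quantile of $h$ on each rectangle (Theorem \ref{th:oracle}). Weighting by $1/h$ gives harmonic means instead, and these can be zero because of an arbitrarily small set.
\item For every $h$, the same expression with arithmetic means is a lower bound (Theorem \ref{th:lower}). The two bounds agree for Muckenhoupt and for o-minimal densities (Theorem \ref{th:minimax}). Some restriction on $h$ is necessary for the lower bound to be sharp (Proposition \ref{prop:counter}).
\item When $h$ vanishes to any order on an analytic curve, the minimax exponent is explicit (Theorem \ref{th:curve}).
\end{enumerate}
To our knowledge, these results are new even for direct regression with independent errors.

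Section 2 constructs the estimator. Section 3 states the risk bounds and the convergence rates. All proofs are in Section 4.

\section{Estimation Algorithm.}

We write $\|\cdot\|$ for the norms of $L^2$ and $\ell^2$, $|E|$ for Lebesgue measure, and $\av wR$ for the mean of $w$ over $R$. A rectangle is a product of arcs of $\TT$. The positive constants $c,C$ may change from line to line and never depend on $n$.

\head{Assumption A.1.} Let $g(m,x)$, $m\in\mathbb Z$, be the Fourier coefficients of $g(\cdot,x)$, and let $\Delta$ be the difference operator in $m$. For some $\nu\ge0$, all multi-indices $b$ and $a=0,1,2$,
\begin{equation}\label{blur}
|g(m,x)|\ge c(1+|m|)^{-\nu},\qquad|\Delta^a\partial_x^bg(m,x)|\le C_b(1+|m|)^{-\nu-a}.
\end{equation}
If $\alpha<1$, then $\nu>0$.

\medskip
Examples are the identity, and periodized gamma or Laplace kernels whose scale depends smoothly on $x$.

Let $\psi_{jk}$, $j\ge0$, be a periodized Daubechies basis of $L^2(\TT)$ with $r>\nu$ continuous derivatives and $r$ vanishing moments. We count the constant as an extra function of level $0$. Each $\psi_{jk}$ is supported in an arc $I_{jk}$ of length $\min\{1,L2^{-j}\}$, and the arcs of one level overlap at most $L$ times. The tensor products form a basis $\psi_\om$, $\om=(j,k)\in\Om$, of $L^2(\TT^d)$. Now $j=(j_1,\dots,j_d)$, $|j|=\sum_ij_i$, and $\psi_\om$ is supported in $R_\om=\prod_iI_{j_ik_i}$. For $s=(s_1,\dots,s_d)$ and $1\le p,q\le\infty$, put $s_i^*=s_i+1/2-1/p$ and
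\[
\|\theta\|_{s,p,q}=\Big(\sum_j2^{q\,j\cdot s^*}\Big(\sum_k|\theta_{jk}|^p\Big)^{q/p}\Big)^{1/q},\qquad
\|f\|_{s,p,q}=\big\|(\ip f{\psi_\om})_\om\big\|_{s,p,q},
\]
with the usual changes if $p$ or $q$ is infinite. Following Abramovich and Silverman (1998), we describe $f$ by the coordinates
\[
\theta_\om(f)=2^{\nu j_1}\ip{Gf}{\psi_\om}.
\]

\begin{lemma}\label{lem:iso}
Under A.1, $f\mapsto\theta(f)$ is a linear bijection from $L^2$ onto $\ell^2(\Om)$, and $\|\theta(f)\|\asymp\|f\|$. If $0<s_i<r-\nu$ for all $i$, then also $\|\theta(f)\|_{s,p,q}\asymp\|f\|_{s,p,q}$.
\end{lemma}

The construction starts from an uncertainty principle. A combination of wavelets cannot concentrate on a set that is sparse in each of their rectangles, no matter how many scales and shapes are present.

\begin{lemma}\label{lem:up}
There is $\eta_0>0$, depending only on $d$ and the wavelet, such that the following holds in all dimensions from $1$ to $d$. If $\Lambda$ is a finite set of indices and $|E\cap R_\om|\le\eta_0|R_\om|$ for all $\om\in\Lambda$, then
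\[
\Big\|\II_E\sum_{\om\in\Lambda}a_\om\psi_\om\Big\|\le\tfrac16\|a\|\qquad\text{for all }a .
\]
\end{lemma}

For the Haar system on an interval, Weigt (2020) proved a sharp result of this kind. In one dimension the lemma is also close to the weighted square function inequalities of Chang, Wilson and Wolff (1985) and Wilson (2008).

Lemma \ref{lem:up} removes one set from all the wavelets. We need to remove a different set from each, because what counts as a low value of $h$ depends on the rectangle. This is possible because sublevel sets are nested.

\begin{lemma}[Trimmed wavelets]\label{lem:trim}
In the same dimensions, let $w$ be a measurable function and $\Lambda$ a finite set of indices. Let the numbers $\lambda_\om$ satisfy $|\{w<\lambda_\om\}\cap R_\om|\le\eta_0|R_\om|$. Then there are bounded functions $\tilde\psi_\om$ such that $\tilde\psi_\om=0$ on $\{w<\lambda_\om\}$ and
\[
\Big\|\sum_{\om\in\Lambda}a_\om(\tilde\psi_\om-\psi_\om)\Big\|\le\tfrac15\|a\|\qquad\text{for all }a .
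\]
\end{lemma}

The step from Lemma \ref{lem:up} to Lemma \ref{lem:trim} is an instance of the distance formula of Arveson (1975). We carry it out by the matrix completion of Parrott (1978), which gives $\tilde\psi_\om$ by an explicit recursion. The functions $\tilde\psi_\om$ need not be supported in $R_\om$.

For $0<\eta<1$, define the $\eta$-quantile of $w\ge0$ on $R$ by
\[
\mathsf q_\eta(w,R)=\sup\{\lambda\ge0:\ |\{w<\lambda\}\cap R|\le\eta|R|\}.
\]
The supremum is attained.

\begin{lemma}\label{lem:U}
Let A.1 hold. There is $\eta>0$, depending only on $d$, $\nu$ and the wavelet, with the following property. For every density $h$ and every finite $\Lambda\subset\Om$, there are bounded functions $U_\om$, $\om\in\Lambda$, such that
\begin{enumerate}
\item[(i)] $U_\om=0$ on $\{h<\mathsf q_\eta(h,R_\om)\}$;
\item[(ii)] $\|U_\om\|\le2\cdot2^{\nu j_1}$, and, if $\nu>0$, $U_\om(t,x)=0$ for $t\notin I_{j_1k_1}$;
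\item[(iii)] $\sum_{\om\in\Lambda}|\ip{Gf}{U_\om}-\theta_\om(f)|^2\le\frac14\|\theta(f)\|^2$ for all $f\in L^2$.
\end{enumerate}
\end{lemma}

Fix this $\eta$. With $\gamma=2\nu+\alpha-1$ and $1/0=\infty$, define
\begin{equation}\label{Vv}
V_\om=\frac{2^{\gamma j_1}}{\mathsf q_\eta(h,R_\om)^\alpha},\qquad v_\om=\frac{2^{\gamma j_1}}{\av h{R_\om}^\alpha},\qquad
\Om_n=\{\om:\ 2^{|j|}\le n^2,\ V_\om\le n\}.
\end{equation}
Apply Lemma \ref{lem:U} with $\Lambda=\Om_n$. Reading $0/0$ as $0$, put
\[
\tilde\theta_\om=\frac1n\sum_{i=1}^nY_i\frac{U_\om(t_i,x_i)}{h(t_i,x_i)}\ \text{ in model \eqref{model1}},\qquad
\tilde\theta_\om=Y(U_\om/h)\ \text{ in model \eqref{model2}}.
\]
In model \eqref{model2}, let $y_\om=\tilde\theta_\om$. In model \eqref{model1}, we use the median of means (Nemirovsky and Yudin (1983)). Take $b=\lceil4\ln n\rceil$ disjoint blocks of $\lfloor n/b\rfloor$ observations, average the summands of $\tilde\theta_\om$ over each block, and let $y_\om$ be a median of these averages.

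The statistics $y_\om$ estimate $(T\theta(f))_\om=\ip{Gf}{U_\om}$, where $T$ is the known matrix with entries $T_{\om\om'}=2^{-\nu j_1'}\ip{\psi_{\om'}}{U_\om}$. They are therefore biased for $\theta_\om(f)$, and we remove the bias while thresholding. Let
\[
\tau_\om=\mu\sqrt{V_\om\ln n/n},\qquad S(z)_\om=\operatorname{sign}(z_\om)(|z_\om|-\tau_\om)_+,\quad\om\in\Om_n .
\]
Define $\hat\theta$, supported on $\Om_n$, and the estimator $\hat f_n$ by
\begin{equation}\label{est}
\hat\theta=S(\hat\theta+y-T\hat\theta),\qquad\theta(\hat f_n)=\hat\theta .
\end{equation}
By (iii), the right side of the first equation is a contraction in $\hat\theta$ with constant $1/2$. So $\hat\theta$ is unique, and iteration converges to it geometrically. The iteration has the form of the iterative thresholding of Daubechies, Defrise and De Mol (2004).

Put $D=\sigma^2+\|Gf\|_\infty^2$ in model \eqref{model1} and $D=\sigma^2$ in model \eqref{model2}.

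\begin{lemma}\label{lem:var}
Let A.1 hold, and let $\xi=y-T\theta(f)$. There are constants $C_0,C_1,C$, independent of $h$ and $f$, such that for all $\om\in\Om_n$ and $\mu^2\ge C_1D$,
\[
\EE\tilde\theta_\om=(T\theta(f))_\om,\qquad\Var\tilde\theta_\om\le C_0DV_\om/n,\qquad\EE(|\xi_\om|-\tau_\om)_+^2\le C\mu^2n^{-4}.
\]
\end{lemma}

\section{Convergence rates and asymptotic optimality.}

\noindent{\bf Assumption A.2.} The function $f$ lies in the mixed smoothness Besov ball $B^s_{p,q}(A)=\{f:\|f\|_{s,p,q}\le A\}$, where $1/p<s_i<r-\nu$ and $s_i\ge1/2$ for all $i$.

\medskip
We compare the minimax risk with a quantity that involves $h$ only through its means over rectangles:
\begin{equation}\label{Psi}
\mathcal R_n=\inf_{\tilde f}\sup_{f\in B^s_{p,q}(A)}\EE\|\tilde f-f\|^2,\qquad
\Psi(n)=\sup_{\|\theta\|_{s,p,q}\le A}\ \sum_{\om\in\Om}\min\Big\{\theta_\om^2,\frac{v_\om}n\Big\}.
\end{equation}
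For example, if $p=q=\infty$, then $\Psi(n)=\sum_\om\min\{A^22^{-2j\cdot s^*},v_\om/n\}$. The results below hold in both models. Whenever $\mathcal R_n$ is bounded from below in model \eqref{model1}, the errors are taken to be Gaussian.

\begin{theorem}\label{th:lower}
Under A.1 and A.2, every density $h$ satisfies $\mathcal R_n\ge c\,\Psi(n)$, with $c$ independent of $h$.
\end{theorem}

\begin{theorem}\label{th:oracle}
Let A.1 hold. For every density $h$, every $f\in L^2$ and $\mu^2\ge C_1D$,
\begin{equation}\label{oracle}
\EE\|\hat f_n-f\|^2\le C\bigg[\sum_{\om\in\Om_n}\min\Big\{\theta_\om^2(f),\ \frac{\mu^2\,2^{\gamma j_1}\ln n}{n\,\mathsf q_\eta(h,R_\om)^\alpha}\Big\}+\sum_{\om\notin\Om_n}\theta_\om^2(f)+\frac{\mu^2}n\bigg],
\end{equation}
where $C$ depends only on $d$, $\alpha$, $g$ and the wavelet.
\end{theorem}

The two theorems meet when a low quantile is always accompanied by a low mean on a rectangle of comparable size.

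\head{Assumption A.3.} There is $c_h>0$ such that every rectangle $R$ contains a rectangle $R'$ with $|R'|\ge c_h|R|$ and $c_h\av h{R'}\le\mathsf q_\eta(h,R)$.

\medskip
A positive integrable function $w$ is in the Muckenhoupt class $A_\infty$ for rectangles if $\av wR\le C\exp\av{\ln w}R$ for all rectangles $R$. This class contains the functions bounded away from $0$ and $\infty$. For o-minimal structures we refer to van den Dries and Miller (1996). The structure $\mathbb R_{\rm an,exp}$ is one of them. It contains every function given by a finite formula in polynomials, analytic functions restricted to compact boxes, $\exp$, $\ln$, real powers, indicators of inequalities, and distances to sets described in this way.

\begin{lemma}\label{lem:tame}
Assumption A.3 holds if $h=h_1h_2$, where $h_1$ is in $A_\infty$ for rectangles and $h_2\ge0$ is definable on $[0,1)^d$ in an o-minimal expansion of the real field.
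\end{lemma}

\begin{theorem}\label{th:minimax}
Let A.1--A.3 hold, and let $\mu$ be a large enough constant. Then
\begin{equation}\label{upper}
\sup_{f\in B^s_{p,q}(A)}\EE\|\hat f_n-f\|^2\le C\,\Psi(n/\ln n)\le C\,\Psi(n)\ln n .
\end{equation}
If $p,q\ge2$, then $\mathcal R_n\asymp\Psi(n)$. The constants depend on $h$ only through $c_h$.
\end{theorem}

We now evaluate $\Psi$ when data are lost along a curve. Let $d=2$, and let $\Gamma\subset\TT^2$ be a simple closed regular analytic curve that is not of the form $\{t=t_0\}$ or $\{x=x_0\}$. Let $\kappa_1\ge1$ be the largest order of vanishing of $t-t(P)$ along $\Gamma$ at a point $P\in\Gamma$. Define $\kappa_2$ in the same way for $x$. Thus $\kappa_1=\kappa_2=1$ for the diagonal and $\kappa_1=\kappa_2=2$ for a circle. For $\beta>0$, put
\begin{align}
\rho_{\tan}&=\max\Big\{\frac{\kappa_1(\gamma+\alpha\beta)}{2\kappa_1s_1^*+2s_2^*},\ \frac{\gamma+\kappa_2\alpha\beta}{2s_1^*+2\kappa_2s_2^*}\Big\},\nonumber\\
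\rho&=\max\Big\{\frac{2\nu+\alpha}{2s_1},\ \frac1{2s_2},\ \frac{\gamma}{2s_1^*},\ \frac{2\nu+\alpha+\alpha\beta}{2s_1+2s_2^*},\ \rho_{\tan}\Big\}.\label{rho}
\end{align}

\begin{theorem}\label{th:curve}
Let A.1 and A.2 hold, and let $h\asymp\operatorname{dist}(\cdot,\Gamma)^\beta$. Then A.3 holds and
\[
c\,n^{-1/(1+\rho)}\le\Psi(n)\le C\,n^{-1/(1+\rho)}(\ln n)^4 .
\]
Hence the minimax exponent is $1/(1+\rho)$, and $\hat f_n$ attains it. If $p,q\ge2$ and only one of the five terms in \eqref{rho} is maximal, then $\mathcal R_n\asymp n^{-1/(1+\rho)}$.
\end{theorem}

Without a condition on $h$, the minimax risk can exceed $\Psi(n)$ by a power of $n$.

\begin{proposition}\label{prop:counter}
Let $d=2$, $G$ be the identity, $\alpha=1$, $p=q=2$ and $s_1=s_2=s\in(1/2,r)$. For each $n$ there is a density with $\Psi(n)\le Cn^{-2s/(2s+1)}\ln n$ and $\mathcal R_n\ge c\,n^{-s/(2s+1)}$.
\end{proposition}

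\begin{remark}
The estimator \eqref{est} does not use $s$, $p$ or $q$, and it needs no description of the zero set of $h$. In model \eqref{model1} it needs an upper bound for $\|Gf\|_\infty$ and only two moments of the errors.
\end{remark}

\begin{remark}
Theorem \ref{th:oracle} applies to missing data of any shape. Let $h\ge c$ outside a measurable set $E$, let $s_i'=\min\{s_i,s_i^*\}$, and let $0<\epsilon<1/2$. Suppose that $E$ fills at most the fraction $\eta$ of each $R_\om$ with $2^{-2j\cdot s'}\ge\epsilon$. Then, over $B^s_{p,q}(A)$, the bound \eqref{oracle} is at most a constant times its value for the uniform design, plus $C\epsilon\ln^{d-1}(1/\epsilon)$.
\end{remark}

\begin{remark}
The first three terms of \eqref{rho} do not involve the design. The fourth comes from the curve as a whole, and the fifth from its points of tangency to the coordinate directions. Take direct regression with $p=q=2$, $s_1=s_2=s$ and $\beta>3$. The minimax rate is $n^{-4s/(4s+1+\beta)}$ if $h$ vanishes on the diagonal, and $n^{-3s/(3s+\beta)}$ if it vanishes on a circle. If it vanishes on a line $t=t_0$, Theorem \ref{th:lower} shows that the rate is no faster than $n^{-2s/(2s+\beta)}$. So rotating the zero set changes the exponent.
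\end{remark}

\begin{remark}
Take $\alpha=1$ and let $\kappa_1$ or $\kappa_2$ tend to infinity. The two terms of $\rho_{\tan}$ then give the exponents $2s_1^*/(2s_1^*+2\nu+\beta)$ and $2s_2^*/(2s_2^*+\beta)$, which appear in Benhaddou (2019) for $p<2$ and $\beta<1$. The comparison is with $\alpha=1$ because that paper assumes all eigenvalues of the error covariance to have the same order. Such errors are comparable to white noise, whereas fractional Gaussian noise is not.
\end{remark}

\begin{remark}
We assume that $h$, $g$ and $\alpha$ are known. Long memory is treated in the continuous model only, and we do not study the discretization error of a fixed grid. When $\min\{p,q\}<2$, the results determine $\mathcal R_n$ only within a factor $\ln n$.
\end{remark}

\section{Proofs.}

We use the wavelet characterization of the spaces $H^\nu(\TT)$ and $B^a_{p,p}(\TT)$, $|a|<r$ (Meyer (1992)). When $\alpha<1$, we also use the following change of variables. For fixed $x$, the generalized inverse $H^{-1}$ of $H(\cdot,x)$ is increasing and carries Lebesgue measure on $(0,H(1,x))$ to $h(t,x)\,dt$. Let $\Phi_x=\phi(H^{-1}(\cdot),x)$, extended by zero to $\mathbb R$. Then \eqref{cov} becomes
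\begin{equation}\label{warp}
\Var W(\phi)=c_\alpha\iiint\frac{\Phi_x(u)\Phi_x(u')}{|u-u'|^\alpha}\,du\,du'\,dx=c'_\alpha\iint|\widehat\Phi_x(\zeta)|^2|\zeta|^{\alpha-1}\,d\zeta\,dx .
\end{equation}

\head{Proof of Theorem \ref{th:lower}.} We first show that in model \eqref{model2}
\begin{equation}\label{info}
\Big(\int\phi\,\psi_\om h\Big)^2\le C\,2^{(1-\alpha)j_1}\av h{R_\om}^\alpha\Var W(\phi).
\end{equation}
For $\alpha=1$ this is the Cauchy--Schwarz inequality. Let $\alpha<1$. Write $\psi_\om=\psi_I(t)\psi_{\om'}(x)$ and $R_\om=I\times R_{\om'}$, and put $\ell(x)=\int_Ih(t,x)\,dt$. The function $F_x=\psi_I\circ H^{-1}$, extended by zero, has total variation at most $C2^{j_1/2}$ and $L^1$-norm at most $C2^{j_1/2}\ell(x)$. Therefore $|\widehat F_x(\zeta)|\le C2^{j_1/2}\min\{\ell(x),1/|\zeta|\}$, and
\[
\int|\widehat F_x(\zeta)|^2|\zeta|^{1-\alpha}\,d\zeta\le C2^{j_1}\ell(x)^\alpha .
\]
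Now $\int\phi\psi_\om h=\int\psi_{\om'}(x)\ip{\Phi_x}{F_x}\,dx$. By Plancherel's identity, the Cauchy--Schwarz inequality and \eqref{warp}, its square is at most $C2^{j_1}\Var W(\phi)\int\psi_{\om'}^2\ell^\alpha$. By Jensen's inequality, the last integral is at most $C(|I|\av h{R_\om})^\alpha$. This proves \eqref{info}.

Take a finitely supported $\theta$ with $\|\theta\|_{s,p,q}\le A$, and put $a_\om=c_0\min\{|\theta_\om|,\sqrt{v_\om/n}\}$. Consider the functions whose coordinates are $\pm a_\om$. For small $c_0$, they all lie in $B^s_{p,q}(A)$ by Lemma \ref{lem:iso}. Changing one sign changes $Gf$ by $u=\pm2a_\om2^{-\nu j_1}\psi_\om$. In the two models, the Kullback divergence between the resulting laws equals
\[
\frac n{2\sigma^2}\int u^2h\qquad\text{and}\qquad\frac n{2\sigma^2}\sup_\phi\frac{(\int\phi uh)^2}{\Var W(\phi)},
\]
respectively. Both are at most $Cna_\om^2/v_\om$, which is at most $1$ for small $c_0$. By Assouad's lemma (Tsybakov (2009), Theorem 2.12), every estimator $\tilde f$ has $\EE\|\theta(\tilde f)-\theta(f)\|^2\ge c\sum a_\om^2$ for one of these functions $f$. Apply Lemma \ref{lem:iso} and take the supremum over $\theta$. $\Box$

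\head{Proof of Lemma \ref{lem:iso}.} By \eqref{blur} and Parseval's identity in $t$, $G$ is an isomorphism from $L^2(\TT^d)$ onto $L^2(\TT^{d-1};H^\nu(\TT))$. This gives the first claim, since
\begin{equation}\label{sob}
\|\theta(f)\|^2\asymp\int\|Gf(\cdot,x)\|^2_{H^\nu}\,dx .
\end{equation}

Let $J\psi_{jk}=2^{\nu j}\psi_{jk}$ act in the variable $t$, so that $\theta(f)$ is the coefficient sequence of $JGf$. Expand $g(m,x)=\sum_lg_l(m)e^{2\pi il\cdot x}$. Then
\[
JG=\sum_l(JG_l)\otimes M_{l_2}\otimes\dots\otimes M_{l_d},
\]
where $G_l$ is the Fourier multiplier $g_l$ and $M_{l_i}$ is multiplication by $e^{2\pi il_ix_i}$. A multiplier with $|\Delta^ag_l(m)|\le K(1+|m|)^{-\nu-a}$, $a=0,1,2$, maps $B^{a'}_{p,p}(\TT)$ into $B^{a'+\nu}_{p,p}(\TT)$ with norm at most $CK$, for all real $a',\nu$ and $1\le p\le\infty$ (Arendt and Bu (2004)).

Fix $\max_is_i<s_0<r-\nu$. On both spaces $B^{\pm s_0}_{p,p}(\TT)$, the norm of $JG_l$ decays faster than any power of $|l|$, and the norm of $M_{l_i}$ grows polynomially. Let $P_j$ denote the projection on level $j$. A univariate operator $B$ with norm at most $K$ on both spaces satisfies $\|P_jBP_{j'}\|_{L^p\to L^p}\le CK2^{-s_0|j-j'|}$. Apply this in one variable at a time and sum over $l$. In dimension $d$ this gives
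\[
\|P_jJGP_{j'}\|_{L^p\to L^p}\le C\prod_i2^{-s_0|j_i-j_i'|}.
\]
The norm $\|f\|_{s,p,q}$ is equivalent to the $\ell^q$-norm of $(2^{j\cdot s}\|P_jf\|_p)_j$. So Young's convolution inequality yields $\|JGf\|_{s,p,q}\le C\|f\|_{s,p,q}$. The same argument applies to $G^{-1}J^{-1}$, because $1/g(m,x)$ satisfies \eqref{blur} with $-\nu$ in place of $\nu$. $\Box$

\head{Proof of Lemma \ref{lem:up}.}

\noindent\underline{One dimension.} Suppose that $|E\cap I_{jk}|\le\delta|I_{jk}|$ for $(j,k)\in\Lambda$, and let $u\ne0$ vanish outside $E$. We claim that
\begin{equation}\label{oned}
\sum_{\Lambda}\ip u{\psi_{jk}}^2\le C\delta^{1/3}\|u\|^2 .
\end{equation}
Let $m_{jk}$ be the supremum of $\av{|u|}{I'}$ over the arcs $I'\supset I_{jk}$, including $\TT$. For $\lambda\in2^{\mathbb Z}$, let $\Lambda_\lambda$ consist of the indices in $\Lambda$ with $\lambda/2<m_{jk}\le\lambda$, and let $O_\lambda$ be the union of their arcs. Then $O_\lambda\subset\{\mathcal Mu>\lambda/2\}$, where $\mathcal M$ is the uncentered Hardy--Littlewood maximal operator. A minimal subcover of $O_\lambda$ covers each point at most twice, so $|E\cap O_\lambda|\le2\delta|O_\lambda|$.

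Fix $\lambda$ with $\Lambda_\lambda$ nonempty, so that $\|u\|_1\le\lambda$. Let $K=\delta^{-1/3}$ and $z=u\,\II\{|u|>K\lambda\}$. By Bessel's inequality,
\begin{equation}\label{small}
\sum_{\Lambda_\lambda}\ip{u-z}{\psi_{jk}}^2\le\|(u-z)\II_{O_\lambda}\|^2\le2\delta K^2\lambda^2|\{\mathcal Mu>\lambda/2\}| .
\end{equation}
For $z$ we use the Calder\'on--Zygmund decomposition. Let $Q$ run over the maximal dyadic arcs with $\av{|z|}Q>2\lambda$, and let $b=\sum_Q(z-\av zQ)\II_Q$. Then
\[
\av{|z|}Q\le4\lambda,\qquad\sum_Q|Q|\le\|z\|_1/(2\lambda),\qquad\|z-b\|^2\le4\lambda\|z\|_1 .
\]
Let $I=I_{jk}$ with $(j,k)\in\Lambda_\lambda$. If $Q$ meets $I$, then $|Q|<|I|$, since otherwise the mean of $|u|$ over the arc $Q\cup I$ would exceed $\lambda$. Hence $\sum_{Q\cap I\ne\emptyset}|Q|^2\le3|I|^2$. As $b$ has mean zero on each $Q$ and $\|\psi'_{jk}\|_\infty\le C|I|^{-3/2}$,
\[
\ip b{\psi_{jk}}^2\le C\lambda^2|I|^{-3}\Big(\sum_{Q\cap I\ne\emptyset}|Q|^2\Big)^2\le C\lambda^2\sum_{Q\cap I\ne\emptyset}\frac{|Q|^2}{|I|}.
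\]
At each level, a given $Q$ meets a bounded number of arcs longer than itself. So the sum of the right sides over $\Lambda_\lambda$ is at most $C\lambda^2\sum_Q|Q|$. Together with Bessel's inequality for $z-b$, this gives
\begin{equation}\label{large}
\sum_{\Lambda_\lambda}\ip z{\psi_{jk}}^2\le C\lambda\int_{|u|>K\lambda}|u| .
\end{equation}
Sum \eqref{small} and \eqref{large} over $\lambda$ and use $\|\mathcal Mu\|\le C\|u\|$. The result is at most $C(\delta K^2+1/K)\|u\|^2$, which proves \eqref{oned}.

\noindent\underline{Higher dimensions.} We show by induction on the dimension that, for each $\epsilon>0$, there is $C_\epsilon$ such that
\begin{equation}\label{form}
\int w\Big(\sum_\om a_\om\psi_\om\Big)^2\le\sum_\om a_\om^2\big(\epsilon+C_\epsilon\av w{R_\om}\big)
\end{equation}
for all $0\le w\le1$ and all finitely supported $a$.

In one dimension, take first $w=\II_E$. Split the indices according to whether $\av w{I_{jk}}\le\delta$. Use the dual form of \eqref{oned} for the first group and orthonormality for the second. The left side of \eqref{form} is then at most $\sum a_{jk}^2(2C\delta^{1/3}+2\delta^{-1}\av w{I_{jk}})$, and we choose $\delta$ small. General $w$ follow from $w=\int_0^1\II\{w>y\}\,dy$.

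For the induction step, write the wavelet sum as $\sum_I\psi_I(t)F_I(x)$, where $I$ stands for the index $(j_1,k_1)$ and for its arc. Put $w_I(x)=\av{w(\cdot,x)}I$. The univariate case, applied for each $x$, bounds the left side of \eqref{form} by
\[
\tfrac\epsilon2\|a\|^2+C_{\epsilon/2}\sum_I\int w_IF_I^2\,dx .
\]
Apply the induction hypothesis to each integral, with $\epsilon/(2C_{\epsilon/2})$ in place of $\epsilon$. This proves \eqref{form}. The lemma follows on taking $w=\II_E$, $\epsilon=1/72$ and $\eta_0\le1/(72C_\epsilon)$. $\Box$

\head{Proof of Lemma \ref{lem:trim}.} Number the indices so that $\lambda_1\ge\lambda_2\ge\cdots$. The sets $E_i=\{w<\lambda_i\}$ then decrease. We construct bounded functions $e_i$, with $e_i=\psi_i$ on $E_i$, such that the quadratic forms
\[
\mathcal Q_i(a)=\tfrac1{25}\|a\|^2-\Big\|\sum_{l\le i}a_le_l\Big\|^2,\qquad a\in\mathbb R^i,
\]
are positive definite. Then $\tilde\psi_i=\psi_i-e_i$ have the required properties.

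By Lemma \ref{lem:up}, we can take $e_1=\II_{E_1}\psi_1$. Given $e_1,\dots,e_{i-1}$, define for $a\in\mathbb R^{i-1}$
\[
Xa=\II_{E_i}\sum_{l<i}a_le_l=\II_{E_i}\sum_{l<i}a_l\psi_l,\qquad Za=\II_{E_i^c}\sum_{l<i}a_le_l,\qquad b=\II_{E_i}\psi_i .
\]
The matrix $B=\frac1{25}\mathrm{Id}-X^*X$ satisfies $a^TBa=\mathcal Q_{i-1}(a)+\|Za\|^2$, so it is positive definite. Set
\[
\zeta=B^{-1}X^*b,\qquad e_i=b-Z\zeta .
\]
Completing the square gives a number $\kappa$ such that
\[
\tfrac1{25}(\|a\|^2+a_i^2)-\|Xa+a_ib\|^2=(a-a_i\zeta)^TB(a-a_i\zeta)+\kappa a_i^2 .
\]
Since $E_i\subset E_l$, we have $|E_i\cap R_l|\le\eta_0|R_l|$ for all $l\le i$. By Lemma \ref{lem:up}, the left side is positive definite, and hence $\kappa>0$. Now subtract $\|Z(a-a_i\zeta)\|^2$ from both sides. We obtain
\[
\mathcal Q_i(a,a_i)=\mathcal Q_{i-1}(a-a_i\zeta)+\kappa a_i^2,
\]
which is positive definite. $\Box$

\head{Proof of Lemma \ref{lem:U}.} If $\nu=0$, take $\eta=\eta_0$ and apply Lemma \ref{lem:trim} with $w=h$ and $\lambda_\om=\mathsf q_\eta(h,R_\om)$. Then $U_\om=\tilde\psi_\om$ satisfies (i) and (ii), and (iii) follows by duality.

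Let $\nu>0$. We take $\eta=\eta_1^2$, where $\eta_1\le\eta_0$ is chosen below. As before, write $\om=(I,\om')$.

\noindent\underline{Trimming in $t$.} Put $w_I(x)=\mathsf q_{\eta_1}(h(\cdot,x),I)$ and $E=\{t\in I:h(t,x)<w_I(x)\}$, so that $|E|\le\eta_1|I|$. Let $\mathcal P_I$ be the space of polynomials of degree less than $r$ on $I$ if $|I|<1$, and $\{0\}$ otherwise. Note that $\psi_I\perp\mathcal P_I$. Let $\pi$ be the projection of $\psi_I$ on $\mathcal P_I$ in $L^2(I\setminus E)$, and put
\[
\chi_I(\cdot,x)=(\psi_I-\pi)\II_{I\setminus E}.
\]
This function has norm at most $1$ and is orthogonal to $\mathcal P_I$. Since $\|\pi\|_\infty\le C|I|^{-1/2}\|\pi\|_{L^2(I)}$, for small $\eta_1$ we have
\[
\tfrac12\|\pi\|^2_{L^2(I)}\le\int_{I\setminus E}\pi^2=\int_{I\setminus E}\psi_I\pi=-\int_E\psi_I\pi\le C\eta_1\|\pi\|_{L^2(I)} .
\]
So $\chi_I$ is bounded and $\|\chi_I(\cdot,x)-\psi_I\|^2\le C\eta_1$. It is jointly measurable, because $w_I$ is measurable and $\pi$ solves a nonsingular linear system with measurable coefficients. For $u\in H^\nu(\TT)$, it follows that
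\[
\ip u{\chi_I(\cdot,x)-\psi_I}^2\le C\eta_1\operatorname{dist}^2_{L^2(I)}(u,\mathcal P_I).
\]
Let $u_m$ be the Fourier coefficients of $u$. Split $u$ at the frequency $2^j$, and apply Taylor's formula to the low frequency part. This gives
\[
\sum_k\operatorname{dist}^2_{L^2(I_{jk})}(u,\mathcal P_{I_{jk}})\le C\sum_m|u_m|^2\min\{1,\,2^{-2rj}(1+|m|)^{2r}\},
\]
a bound that is immediate at the levels with $|I_{jk}|=1$. Multiply by $2^{2\nu j}$ and sum over $j$. Because $0<\nu<r$, the result is at most $C\|u\|_{H^\nu}^2$.

Now put $a_I(x)=2^{\nu j_1}\ip{Gf(\cdot,x)}{\psi_I}$ and $\tilde a_I(x)=2^{\nu j_1}\ip{Gf(\cdot,x)}{\chi_I(\cdot,x)}$. By \eqref{sob}, for small $\eta_1$,
\begin{equation}\label{aI}
\sum_I\|a_I\|^2=\|\theta(f)\|^2,\qquad\sum_I\|\tilde a_I-a_I\|^2\le C\eta_1\|\theta(f)\|^2\le\tfrac1{25}\|\theta(f)\|^2 .
\end{equation}

\noindent\underline{Trimming in $x$.} Let $\lambda_\om=\mathsf q_\eta(h,R_\om)$. If $w_I(x)<\lambda_\om$, then $h(\cdot,x)<\lambda_\om$ on more than the fraction $\eta_1$ of $I$. By Fubini's theorem,
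\[
|\{w_I<\lambda_\om\}\cap R_{\om'}|\le(\eta/\eta_1)|R_{\om'}|\le\eta_0|R_{\om'}| .
\]
For each $I$, apply Lemma \ref{lem:trim} in dimension $d-1$ to $w_I$ and the indices $\om'$ with $(I,\om')\in\Lambda$. Denote the resulting functions by $\tilde\psi^I_{\om'}$, and set
\[
U_\om(t,x)=2^{\nu j_1}\chi_I(t,x)\,\tilde\psi^I_{\om'}(x).
\]
Where $U_\om\ne0$, we have $h(t,x)\ge w_I(x)\ge\lambda_\om$. This is (i), and (ii) follows from $\|\tilde\psi^I_{\om'}\|\le6/5$. Finally,
\[
\ip{Gf}{U_\om}-\theta_\om(f)=\ip{\tilde a_I}{\tilde\psi^I_{\om'}-\psi_{\om'}}+\ip{\tilde a_I-a_I}{\psi_{\om'}} .
\]
By the dual form of Lemma \ref{lem:trim} and \eqref{aI}, the $\ell^2(\Lambda)$-norm of the right side is at most $(\frac15\cdot\frac65+\frac15)\|\theta(f)\|\le\frac12\|\theta(f)\|$. $\Box$

\head{Proof of Lemma \ref{lem:var}.} Let $\lambda=\mathsf q_\eta(h,R_\om)$, which is positive on $\Om_n$. Since $U_\om$ vanishes on $\{h<\lambda\}$, the formula for the mean holds. If $\alpha=1$, then in both models
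\[
n\Var\tilde\theta_\om\le D\int U_\om^2/h\le4D\,2^{2\nu j_1}/\lambda .
\]
If $\alpha<1$, put $\varrho=2/(2-\alpha)\in(1,2)$ and take $\phi=U_\om/h$ in \eqref{warp}. By the Hardy--Littlewood--Sobolev inequality, the integral over $u,u'$ is at most $C\|\Phi_x\|_\varrho^2$. By (i), (ii) and H\"older's inequality,
\[
\|\Phi_x\|_\varrho^2=\Big(\int|U_\om|^\varrho h^{1-\varrho}\,dt\Big)^{2/\varrho}\le\lambda^{-\alpha}|I_{j_1k_1}|^{1-\alpha}\int U_\om^2\,dt .
\]
Integration over $x$ gives the variance bound.

For the last bound, use $\EE(|\xi_\om|-\tau_\om)_+^2\le\int_{\tau_\om}^\infty2z\Pr(|\xi_\om|>z)\,dz$ and $\tau_\om^2\le\mu^2\ln n$. Take $C_1$ large. In model \eqref{model2}, $\xi_\om$ is centered Gaussian with variance $w\le\tau_\om^2/(8\ln n)$. The integral is then at most $4w\exp(-\tau_\om^2/(2w))\le\mu^2n^{-4}$.

In model \eqref{model1}, each block average has variance at most $w=2bC_0DV_\om/n$, and $4e^2w\le\tau_\om^2$. If $|\xi_\om|>z$, then at least $b/2$ of the averages deviate from their mean by more than $z$. By Chebyshev's inequality and independence,
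\[
\Pr(|\xi_\om|>z)\le2^b(w/z^2)^{b/2}\le e^{-b}(\tau_\om/z)^b,\qquad z\ge\tau_\om .
\]
The integral is at most $2\tau_\om^2e^{-b}/(b-2)\le C\mu^2n^{-4}$. $\Box$

\head{Proof of Lemma \ref{lem:tame}.} Fix $R$ and put $\lambda=\mathsf q_\eta(h,R)$. Then $h\le\lambda$ on at least the fraction $\eta$ of $R$. If $h_1\le\lambda_1$ on a fraction $a$ of $R$, the $A_\infty$ condition and Jensen's inequality give
\[
\ln\av{h_1}R-C\le a\ln\lambda_1+(1-a)\ln\frac{\av{h_1}R}{1-a},\qquad\text{so that}\qquad a\ln\frac{\av{h_1}R}{\lambda_1}\le C+1 .
\]
Take $\lambda_1=c\av{h_1}R$, with $c$ so small that $a\le\eta/2$. Then $E=\{h_2\le\lambda/\lambda_1\}\cap R$ fills at least the fraction $\eta/2$ of $R$, and $\int_Eh\le C\lambda|R|$. It suffices to find in $E$ a rectangle of volume at least $c|R|$.

Rescale $R$ to the unit cube. As $R$ and the level vary, the sets $E$ and their boundaries $\partial E$ form definable families. We use two standard facts (van den Dries and Miller (1996)): the boundary of a definable set is null, and the number of connected components is bounded over a definable family. So the intersection of $\partial E$ with any affine subspace has at most $K$ components, where $K$ depends only on $h_2$.

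The rest is Vitushkin's counting argument (see Yomdin and Comte (2004)). Take a grid of mesh $1/m$ with no vertex in $\partial E$. If a closed grid cube meets $\partial E$, choose a face of it of least dimension $k\ge1$ that meets $\partial E$. The relative interior of this face contains a whole component of the intersection of $\partial E$ with the affine hull of the face. There are at most $Cm^{d-k}$ such hulls, so at most $CKm^{d-1}$ cubes meet $\partial E$. For a fixed large $m$, their total volume is less than $\eta/2$. Hence some cube meets $E$ but not $\partial E$, and this cube lies in $E$. $\Box$

\head{Proof of Theorem \ref{th:oracle}.} Let $\theta=\theta(f)$, and let $\Pi$ be the restriction to $\Om_n$. By Lemma \ref{lem:U}(iii), $\|\Pi-T\|\le1/2$. We have
\[
\hat\theta+y-T\hat\theta=\Pi\theta+\xi+(\Pi-T)(\hat\theta-\theta).
\]
Since $S$ is $1$-Lipschitz, $\|\hat\theta-\theta\|\le\|S(\Pi\theta+\xi)-\theta\|+\frac12\|\hat\theta-\theta\|$. Therefore
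\begin{equation}\label{key}
\|\hat\theta-\theta\|\le2\|S(\Pi\theta+\xi)-\theta\| .
\end{equation}
If $|\xi_\om|\le\tau_\om$, then $S(\Pi\theta+\xi)_\om$ lies between $0$ and $\theta_\om$, and within $2\tau_\om$ of $\theta_\om$. By the Lipschitz property, for every value of $\xi_\om$,
\[
|S(\Pi\theta+\xi)_\om-\theta_\om|\le\min\{|\theta_\om|,2\tau_\om\}+(|\xi_\om|-\tau_\om)_+ .
\]
Square this bound, sum over $\Om_n$ and take expectations. The set $\Om_n$ has at most $Cn^3$ elements, so Lemmas \ref{lem:var} and \ref{lem:iso} give \eqref{oracle}. $\Box$

\head{Proof of Theorem \ref{th:minimax}.} Define $\Psi^+(n)$ as in \eqref{Psi}, with $V_\om$ in place of $v_\om$. We first show that $\Psi^+\le C\Psi$.

Apply A.3 to $R_\om$. The $i$-th side of $R'$ has length at least $c_h2^{-j_i}$. Fix an integer $l$ with $(L+2)2^{-l}\le c_h$. Then $R'$ contains a rectangle $R_{\om^*}$ of level $j+(l,\dots,l)$. Its mean satisfies $\av h{R_{\om^*}}\le C\mathsf q_\eta(h,R_\om)$, so $V_\om\le Cv_{\om^*}$. By bounded overlap, the map $\om\mapsto\om^*$ is at most $L^d$-to-one. Given $\theta$ with $\|\theta\|_{s,p,q}\le A$, define
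\[
\theta'_{\om'}=2^{-l\sum_is_i^*}\max\{|\theta_\om|:\ \om^*=\om'\},\qquad\max\emptyset=0 .
\]
Then $\|\theta'\|_{s,p,q}\le A$ and $\sum\min\{\theta_\om^2,V_\om/n\}\le C\sum\min\{\theta_\om'^2,v_\om/n\}$. Hence $\Psi^+\le C\Psi$.

Let $f\in B^s_{p,q}(A)$ and $\theta=\theta(f)$. By Lemma \ref{lem:iso}, $\|\theta\|_{s,p,q}\le CA$. Since $s_i>1/p$, this gives $\|Gf\|_\infty\le CA$, so $D$ is bounded. With $s_i'=\min\{s_i,s_i^*\}\ge1/2$, we also have
\begin{equation}\label{tail}
\sum_k\theta_{jk}^2\le C2^{-2j\cdot s'}\le C2^{-|j|},\qquad\sum_{2^{|j|}>n^2}\theta_\om^2\le C/n .
\end{equation}
If $V_\om>n$, then $\theta_\om^2\le C\min\{\theta_\om^2,V_\om/n\}$. The constant function has $v_\om=1$, so $\Psi(n)\ge c/n$. Replacing $A$ by $CA$ changes $\Psi^+$ by a bounded factor. It follows that
\begin{equation}\label{omit}
\sum_{\om\notin\Om_n}\theta_\om^2+\frac1n\le C\Psi(n).
\end{equation}
The first sum in \eqref{oracle} is at most $C\Psi^+(n/\ln n)$. This proves \eqref{upper}.

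Now let $p,q\ge2$. In \eqref{est}, replace $y$ by $\tilde\theta$ and $S(z)$ by $(c_\om z_\om)_\om$, where $c\in[0,1]^{\Om_n}$. This map is also $1$-Lipschitz, so \eqref{key} still holds. By Lemma \ref{lem:var} and \eqref{omit}, the risk is at most
\[
C\sum_{\om\in\Om_n}\big[(1-c_\om)^2\theta_\om^2+c_\om^2V_\om/n\big]+C\Psi(n).
\]
We conclude as in Donoho, Liu and MacGibbon (1990). The sum is convex in $c$ and affine in $(\theta_\om^2)_{\om\in\Om_n}$. The latter vector ranges over a compact convex set, because $p,q\ge2$. By the minimax theorem, the minimum over $c$ and the maximum over $\theta$ can be exchanged. For fixed $\theta$, the minimum is at most $\sum\min\{\theta_\om^2,V_\om/n\}\le C\Psi(n)$. So $\mathcal R_n\le C\Psi(n)$, and Theorem \ref{th:lower} gives the reverse bound. $\Box$

\head{Proof of Theorem \ref{th:curve}.} The function $\operatorname{dist}(\cdot,\Gamma)^\beta$ is definable in $\mathbb R_{\rm an,exp}$, so A.3 holds by Lemma \ref{lem:tame}. For $e=(j_1,j_2,u,m)$, define the linear forms
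\[
\mathcal S(e)=2s_1^*j_1+2s_2^*j_2-(1-2/p)m,\qquad\mathcal N(e)=\gamma j_1+\alpha\beta u+m,
\]
and put $F(e)=\min\{2^{-\mathcal S(e)},2^{\mathcal N(e)}/n\}$. To interpret $F$, take about $2^m$ indices of level $(j_1,j_2)$ with $\av h{R_\om}\asymp2^{-\beta u}$. Give them equal coefficients, as large as the ball allows. Their contribution to the sum in \eqref{Psi} has order $F(e)$. The ratios $\mathcal N/\mathcal S$ at the six vectors
\begin{equation}\label{gen}
(1,0,0,1),\ \ (0,1,0,1),\ \ (1,0,0,0),\ \ (1,1,1,1),\ \ (\kappa_1,1,\kappa_1,0),\ \ (1,\kappa_2,\kappa_2,0)
\end{equation}
are the fractions that define $\rho$, and $\mathcal S$ is positive at each of them.

\noindent\underline{Lower bound.} Let $e=(j_1,j_2,u,m)$ be one of these vectors, and let $k\ge1$ be an integer. At least $c2^{km}$ rectangles of level $(kj_1,kj_2)$ have $\av h{R_\om}\le C2^{-\beta ku}$. For the first three vectors this holds because $h$ is bounded. For the fourth, take the squares that meet $\Gamma$. For the last two, take a rectangle containing a point of $\Gamma$ at which the order $\kappa_1$ or $\kappa_2$ is attained. Hence $\Psi(n)\ge cF(ke)$. Choose $e$ with $\mathcal N(e)=\rho\mathcal S(e)$, and $k$ with $2^{k(1+\rho)\mathcal S(e)}\asymp n$.

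\noindent\underline{Counting rectangles.} For each $\om$, choose an integer $u\ge0$ with $\av h{R_\om}\asymp2^{-\beta u}$. By Markov's inequality, half of $R_\om=I\times I'$ lies within distance $C2^{-u}$ of $\Gamma$.

By analyticity and compactness, $\Gamma$ is covered by the middle halves of finitely many graphs of two types. The first type is $x=\varphi(t)$, $|t-t_0|\le c_0$, where $|\varphi'(t)|\asymp|t-t_0|^{\kappa-1}$ and $1\le\kappa\le\kappa_2$. The second type has $t$ and $x$ exchanged and $\kappa\le\kappa_1$. If $u$ exceeds a constant $u_0$, then a fixed fraction of $R_\om$ lies in a band of width $C2^{-u}$ around one of the graphs. We treat a band $\{|t-t_0|\le c_0,\ |x-\varphi(t)|\le C2^{-u}\}$ of the first type. The second type is symmetric.

Choose an integer $w\ge0$ with $\max_{t\in I}|t-t_0|\asymp2^{-w}$. Then $|I|\le C2^{-w}$ and $|I'|\le C2^{-u}$. Project the part of $R_\om$ that lies in the band on the $t$-axis. The projection has measure at least $c|I|$, and $|t-t_0|\ge c2^{-w}$ on at least half of it. The function $\varphi$ maps it, at most two-to-one, into an arc of length $C2^{-u}$. Hence
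\[
|I|\,2^{-(\kappa-1)w}\le C2^{-u}.
\]
The part of the band with $|t-t_0|\le C2^{-w}$ has area at most $C2^{-w-u}$. By bounded overlap, the group of indices with a given band and given $(j_1,j_2,u,w)$ has at most $C2^{j_1+j_2-w-u}$ elements.

Add a fixed integer to $j_1$ and $j_2$, which changes $F$ by a bounded factor. With $a=j_1-w$ and $b=j_2-u$, the above bounds become
\begin{equation}\label{cone}
a,b,w\ge0,\qquad0\le u\le a+\kappa w,
\end{equation}
and the group has at most $2^{a+b}$ elements. The indices with $u\le u_0$ are covered by setting $u=w=0$.

\noindent\underline{Upper bound.} On a group, $v_\om/n\le Cz^2$ with $z^2=2^{\gamma j_1+\alpha\beta u}/n$, and the $\ell^p$-norm of $\theta$ is at most $CA_j$ with $A_j=2^{-j\cdot s^*}$. If $p\ge2$, H\"older's inequality bounds the contribution of the group by $CF(j_1,j_2,u,a+b)$. If $p<2$, the contribution is at most $C\min\{2^{a+b}z^2,A_j^pz^{2-p},A_j^2\}$. This is at most $CF(j_1,j_2,u,m)$, where $2^m$ is the point of $[1,2^{a+b}]$ nearest to $(A_j/z)^p$. In both cases the bound is $CF(e)$, with $e=(j_1,j_2,u,m)$ and $0\le m\le a+b$.

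By \eqref{cone}, we can write $u=\vartheta(a+\kappa w)$ and $m=\vartheta'(a+b)$, with $\vartheta,\vartheta'\in[0,1]$. Then
\begin{equation}\label{dec}
e=a(1,\vartheta,\vartheta,\vartheta')+b(0,1,0,\vartheta')+w(1,\vartheta\kappa,\vartheta\kappa,0).
\end{equation}
Each vector $(1,y,y,0)$ with $0\le y\le\kappa_2$ is a convex combination of the third and sixth vectors in \eqref{gen}. So $e$ is a nonnegative combination of the vectors \eqref{gen} and of $(0,1,0,0)$, at which $\mathcal N=0<\mathcal S$. It follows that $\mathcal N(e)\le\rho\mathcal S(e)$, and hence $F(e)\le n^{-1/(1+\rho)}$. There are $O(\ln^4n)$ groups with $2^{|j|}\le n^2$, and \eqref{tail} handles the rest. This proves the bound for $\Psi$.

\noindent\underline{Removing the logarithm.} Let $p,q\ge2$, so that $\vartheta'=1$, and suppose that the maximum in \eqref{rho} is unique. For a given band, \eqref{dec} uses only the first four vectors in \eqref{gen} and one of the last two. All of these, except possibly one vector $e_*$, satisfy $\mathcal N<\rho\mathcal S$. Let $y$ be the total weight of the vectors other than $e_*$, and put $S_0=(\log_2n)/(1+\rho)$ and $\delta=\mathcal S(e)-S_0$. Then $\mathcal N(e)\le\rho\mathcal S(e)-cy$, so
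\[
F(e)\le2^{-S_0}\min\{2^{-\delta},2^{\rho\delta-cy}\}\le2^{-S_0}2^{-c(|\delta|+y)}.
\]
The distance from $e$ to the point $S_0e_*/\mathcal S(e_*)$ is at most $C(|\delta|+y)$. Distinct groups of one band give distinct points $e\in\mathbb Z^4$. Summing over them gives $\Psi(n)\le C2^{-S_0}=Cn^{-1/(1+\rho)}$, and Theorem \ref{th:minimax} completes the proof. $\Box$

\head{Proof of Proposition \ref{prop:counter}.} Let $k=\lceil n^{1/(4s+2)}\rceil$ and
\[
h(t,x)=\tfrac n2\,\II\{\operatorname{dist}(k(t-x),\mathbb Z)\le1/n\}.
\]
In each variable, $h$ has period $1/k$ and mean $1$. If $2^{|j|}\le k^2$, then one side of $R_\om$ has length at least $1/k$, so $\av h{R_\om}\ge1/2$. Hence
\[
\Psi(n)\le Ck^2\ln n/n+A^2k^{-4s}\le Cn^{-2s/(2s+1)}\ln n .
\]
For small $c$, the function $f=ck^{-s}(\cos2\pi kt-\cos2\pi kx)$ lies in $B^s_{2,2}(A)$. It satisfies $|f|\le C/n$ wherever $h>0$, so the Kullback divergence between the laws under $f$ and under $0$ is at most $C/n$. Le Cam's two-point bound gives $\mathcal R_n\ge c\|f\|^2\ge cn^{-s/(2s+1)}$. $\Box$

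\begin{thebibliography}{99}

\bibitem{AS} Abramovich, F., Silverman, B.W. (1998). Wavelet decomposition approaches to statistical inverse problems. {\it Biometrika} {\bf 85}, 115--129.

\bibitem{APS} Antoniadis, A., Pensky, M., Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. {\it ESAIM: PS} {\bf 18}, 1--41.

\bibitem{AB} Arendt, W., Bu, S. (2004). Operator-valued Fourier multipliers on periodic Besov spaces and applications. {\it Proc. Edinburgh Math. Soc.} {\bf 47}, 15--33.

\bibitem{Arv} Arveson, W. (1975). Interpolation problems in nest algebras. {\it J. Funct. Anal.} {\bf 20}, 208--233.

\bibitem{Ben} Benhaddou, R. (2019). Anisotropic functional deconvolution for the irregular design with dependent long-memory errors. arXiv:1912.00478.

\bibitem{BL} Benhaddou, R., Liu, Q. (2019). Anisotropic functional deconvolution with long-memory noise: the case of a multi-parameter fractional Wiener sheet. {\it J. Nonparametr. Stat.} {\bf 31}, 567--595.

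\bibitem{BPP} Benhaddou, R., Pensky, M., Picard, D. (2013). Anisotropic denoising in functional deconvolution model with dimension-free convergence rates. {\it Electron. J. Stat.} {\bf 7}, 1686--1715.

\bibitem{CWW} Chang, S.-Y.A., Wilson, J.M., Wolff, T.H. (1985). Some weighted norm inequalities concerning the Schr\"odinger operators. {\it Comment. Math. Helv.} {\bf 60}, 217--246.

\bibitem{Ch} Chesneau, C. (2007). Regression with random design: a minimax study. {\it Statist. Probab. Lett.} {\bf 77}, 40--53.

\bibitem{DDD} Daubechies, I., Defrise, M., De Mol, C. (2004). An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. {\it Comm. Pure Appl. Math.} {\bf 57}, 1413--1457.

\bibitem{DJ} Donoho, D.L., Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage. {\it Biometrika} {\bf 81}, 425--455.

\bibitem{DLM} Donoho, D.L., Liu, R.C., MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. {\it Ann. Statist.} {\bf 18}, 1416--1437.

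\bibitem{DM} van den Dries, L., Miller, C. (1996). Geometric categories and o-minimal structures. {\it Duke Math. J.} {\bf 84}, 497--540.

\bibitem{Ga} Ga\"\i ffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. {\it Math. Methods Statist.} {\bf 14}, 1--27.

\bibitem{KP} Kerkyacharian, G., Picard, D. (2004). Regression in random design and warped wavelets. {\it Bernoulli} {\bf 10}, 1053--1105.

\bibitem{Me} Meyer, Y. (1992). {\it Wavelets and Operators}. Cambridge University Press.

\bibitem{NY} Nemirovsky, A.S., Yudin, D.B. (1983). {\it Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem{Pa} Parrott, S. (1978). On a quotient norm and the Sz.-Nagy--Foia\c s lifting theorem. {\it J. Funct. Anal.} {\bf 30}, 311--328.

\bibitem{PWX} Pathak, R., Wainwright, M.J., Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. {\it Ann. Statist.} {\bf 52}.

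\bibitem{Pe} Pensky, M. (2013). Spatially inhomogeneous linear inverse problems with possible singularities. {\it Ann. Statist.} {\bf 41}. arXiv:1206.4340.

\bibitem{PS} Pensky, M., Sapatinas, T. (2009). Functional deconvolution in a periodic setting: uniform case. {\it Ann. Statist.} {\bf 37}, 73--104.

\bibitem{SZ} Schmidt-Hieber, J., Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. {\it Bernoulli} {\bf 30}.

\bibitem{Ts} Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

\bibitem{Wa} Wang, Y. (1996). Function estimation via wavelet shrinkage for long-memory data. {\it Ann. Statist.} {\bf 24}, 466--484.

\bibitem{We} Weigt, J. (2020). Almost-orthogonality of restricted Haar functions. {\it Proc. Amer. Math. Soc.} {\bf 148}. arXiv:1807.10809.

\bibitem{Wi} Wilson, M. (2008). {\it Weighted Littlewood--Paley Theory and Exponential-Square Integrability}. Lecture Notes in Math. 1924, Springer.

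\bibitem{YC} Yomdin, Y., Comte, G. (2004). {\it Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. 1834, Springer.

\bibitem{Za} Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

\end{thebibliography}
\end{document}
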